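# THE PRICE OF INFERENCE-TIME UNLEARNING: A SHARP MIXTURE LAW FOR TRAINED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference-time unlearning freezes a trained model and corrects its outputs with auxiliary predictions. Subtractive corrections rest on a mixture law: the full-data distribution is a mixture of a retain part and a forget part. This law holds for *data*, whereas the target of unlearning is a *retrained network*, which may be far from its data. We determine how accurately that network can be recovered. Suppose training must match the log loss of every network of size $s$, may use size $Ms$, and the extra size lowers the best loss by at most $B$. We construct a learner that obeys the mixture law up to total variation $O((\sqrt B+B)/\log M)$, with no realizability assumption. Density-ratio subtraction recovers its retrained model at this rate. For $B\lesssim 1/\log(Ms)$, we prove a matching lower bound for **every learner and every decoder**. The decoder may know the forget data, consult any fixed number of perfect forget-amplified models, and exchange polynomially many bits with them per token. On the same instances, an unlearner that reads the weights attains error $O(M^{-1/4})$. Subtraction is therefore rate-optimal at inference time, yet needs exponentially larger models than weight editing.

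## 1 INTRODUCTION

Machine unlearning seeks the model that training would have produced without designated data (Bourtoule et al., 2021). For language models, one approach contrasts the original model with an auxiliary that emphasizes the forget data (Eldan & Russinovich, 2023; Ji et al., 2024). CURE (Anonymous, 2026) gives this approach an identification theorem: the factual distribution, a forget-amplified distribution, and their prefix density ratio determine the retain distribution.

CURE transfers this theorem to networks through their distances from the ideal distributions. Those distances need not be small. A network of limited size discards structure, and what it discards depends on which data compete for its capacity. Deleting data can therefore change which *retained* patterns are learned. This raises the question: *can the outputs of factual and amplified networks identify the retrained network when none of them fits its data?*

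We give matching upper and lower bounds. The governing quantity is the *scaling gap* $B$, the loss reduction available from multiplying network size by $M$. It can be small even when realization error is large. For example, a corpus of random labels too large to memorize has negligible gap. We make three contributions:

- **A mixture law for trained models.** Averaging size-penalized likelihood fits over $\Theta(\log M)$ scales makes training nearly affine in the data. CURE's recovery rule, with a modified repair step, then approximates retraining (Section 3).
- **A matching converse.** No choice of learner, decoding rule, or fixed number of amplified observations improves the rate $\sqrt B/\log M$ (Section 4).
- **An exponential separation from weight editing.** Error $\varepsilon$ can require network size $\exp(\Omega(\varepsilon^{-2/3}))$ at inference time. A size overhead of $O(\varepsilon^{-4})$ suffices when the weights can be read (Section 5).

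Appendix A discusses earlier work, and Appendix B contains complete proofs.

## 2 IDENTIFYING THE RETRAINED PREDICTION

**Sources.** A context $x$ has a fixed law $\mu$ on a finite set $\mathcal X$, and a response $y$ lies in the finite set $\mathcal Y=\mathcal V^H$. A *source* is a conditional law $p(y\mid x)$. Write
$$p(g)=\sum_{x,y}\mu(x)p(y\mid x)g(x,y),\qquad \|u\|_1=\sum_{x,y}\mu(x)|u(x,y)|.$$
The notation $p(g)$ extends linearly to signed combinations of laws. Let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and let $L_p(q)=p(-\log q)$ be the log loss.

For retain and forget sources $p_R,p_F$, put
$$p_\beta=(1-\beta)p_R+\beta p_F. \tag{1}$$
The factual source is $p_\alpha$, where $\alpha\in(0,1)$ is the forget fraction. Amplified sources have $\beta>\alpha$.

When $\mathcal X$ is a single point and $y$ is the whole prompt–response stream, this is CURE's beginning-of-sequence setting. Equation (1) then holds exactly for the empirical laws of any dataset and any forget subset.

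**Networks.** Fix a finite dictionary $\mathcal C$ of real features of $(x,y)$. A *network* is an acyclic circuit whose inputs are features and the constant $1$. Its gates are $+,-,\times,/,\sqrt{\cdot},\exp,\log$, and the normalizing sum $g\mapsto\sum_{y'}g(x,y')$. Every gate must be defined at every $(x,y)$.

A *model* is a strictly positive conditional law computed by a network. Its size $|q|$ is the least number of nodes needed. Let $L_p^*(m)=\min_{|q|\le m}L_p(q)$.

**Predictive target.** Fix integers $s\ge3$ and $M\ge2$. An *$(s,M)$-learner with slack $\eta$* is a possibly randomized map $\mathcal A$ from sources to networks with at most $Ms$ nodes, each computing a model, such that
$$\mathbb E\,L_p(\mathcal A(p))\le L_p^*(s)+\eta\quad\text{for every }p.$$
The unlearning target is $\mathcal A(p_R)$. The loss requirement excludes learners that ignore their data, and the size requirement excludes learners that tabulate it. The *scaling gap* of a source is
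$$G(p)=L_p^*(s)-L_p^*(Ms).$$

### 2.1 INFERENCE-TIME DECODERS

Fix $J\ge2$ and weights $\alpha=\beta_1<\dots<\beta_J\le1$. A *decoder with budget $Q$* is a protocol among $J$ agents. Agent $j$ knows the context $x$, a shared random seed, and the **entire source** $p_{\beta_j}$. The agents take turns broadcasting at most $Q$ bits in total. The transcript, context, and seed determine each speaker and the output law $\widehat q(\cdot\mid x)$. Computation is unrestricted.

Each agent can simulate a model of any size trained on its source, including a perfect one. With $\beta_J=1$, one agent knows the forget source. The definition covers probability subtraction, logit contrasts, learned combiners, and adaptive queries to these models, with queries and answers charged to $Q$.

We measure error by $\mathrm{TV}(\mathbb E\widehat q,\mathbb E\mathcal A(p_R))$, with expectations over seeds. By convexity, a lower bound on this error also applies to seed-by-seed comparison. Our upper bounds are deterministic.

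### 2.2 THE OPTIMAL RECOVERY RATE

For single binary responses, define
$$\mathcal E=\sup_{\mathcal X,\mu,\mathcal C}\ \inf_{\mathcal A,\ \text{decoder}}\ \sup_{p_R,p_F}\ \mathrm{TV}(\mathbb E\widehat q,\mathbb E\mathcal A(p_R)).$$
The infimum ranges over zero-slack $(s,M)$-learners and decoders with budget $Q$. The inner supremum ranges over pairs with $G(p_\beta)\le B$ for all $\beta\in[0,1]$.

**Theorem 2.1 (Price of inference-time unlearning).** *There are $c,C>0$, depending only on $\beta_1,\dots,\beta_J$, such that if*
$$M\ge C,\qquad B\le \frac{c}{\log(Ms)},\qquad 2\log_2s\le Q\le \frac{c\,s^{1/4}\sqrt B}{\log M},$$
*then*
$$c\,\frac{\sqrt B}{\log M}\ \le\ \mathcal E\ \le\ C\,\frac{\sqrt B}{\log M}.$$
*The upper bound uses only the factual model and one amplified model.*

*Proof sketch.* Combine Corollary 3.2 with Theorem 4.1 (Appendix B.5).

For example, take $M=s$, $B=c/\log(s^2)$, and $Q=\lfloor s^{1/5}\rfloor$ with $s$ large. The optimal error is then $\Theta((\log s)^{-3/2})$.

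## 3 THE MIXTURE LAW UNDER NEURAL APPROXIMATION

### 3.1 TRAINING ACROSS SCALES

A single fit can keep or drop a pattern abruptly as the data change. We spread that decision over many sizes. For a large absolute constant $C_0$, let
$$K=\lfloor\log_4(M/C_0)\rfloor,\qquad \lambda_k=4^{1-k}B/s,\qquad \ell(q)=\max\{s,|q|\}.$$
If $G(p)\le B$, the *ladder learner* returns
$$\mathcal A(p)=\frac1K\sum_{k=1}^Kq_k,\qquad q_k\in\arg\min_{|q|\le Ms}\{L_p(q)+\lambda_k\ell(q)\}. \tag{2}$$
Otherwise it returns a best model of size at most $s$. Ties are broken by any fixed rule. The learner is never told the forget source or its weight.

**Theorem 3.1 (Mixture law without realizability).** *Let $M\ge4C_0$, $B>0$, and $s\ge\log_2(M/\min\{B,1\})$. The ladder learner is an $(s,M)$-learner with zero slack. If $w\in[0,1]$ and the sources $p^1$, $p^2$, and $p^3=(1-w)p^1+wp^2$ have gap at most $B$, then*
$$\big\|\mathcal A(p^3)-(1-w)\mathcal A(p^1)-w\mathcal A(p^2)\big\|_1\le C\,\frac{\sqrt B+B}{\log M}. \tag{3}$$
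*The constant $C$ is absolute. In particular, it does not depend on the dictionary, vocabulary, or horizon.*

*Proof sketch.* No cheap reweighting can improve a penalized optimum. Each fit therefore agrees with its source on tests built from coarser fits, including fits to the other two sources. This makes the mixture defects at different scales behave like martingale differences. A potential argument bounds their *sum* by $O(\sqrt B+B)$, and averaging divides by $K$ (Appendix B.1).

The case $K=1$ shows that a single penalized likelihood fit already obeys the law within $O(\sqrt B+B)$.

### 3.2 RECOVERY BY RATIO TRACKING

Let $q_D=\mathcal A(p_\alpha)$ and $q_A=\mathcal A(p_\beta)$, where $\alpha<\beta\le1$. For each $x$, form the signed law
$$\nu=\frac{\beta q_D-\alpha q_A}{\beta-\alpha}.$$
Write $\nu(h)$ for the mass of a response prefix $h$, and generate tokens by
$$\widehat q(v\mid x,h)=\frac{\nu(hv)_+}{\sum_{v'}\nu(hv')_+}. \tag{4}$$

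To recognize CURE, set $\beta=(1+\kappa)\alpha/(1+\kappa\alpha)$ and define the state $r$ by $1+\kappa r=(1+\kappa\alpha)q_A(h)/q_D(h)$. Then
$$\frac{\nu(hv)}{\nu(h)}=\frac{(1+\kappa)q_D(v\mid h)-(1+\kappa r)q_A(v\mid h)}{\kappa(1-r)}.$$
This is CURE's recovery operator. Rule (4) starts the state at $\alpha$, leaves it unclipped, and repairs by taking positive parts.

**Corollary 3.2 (Recovery of the retrained model).** *Under the parameter conditions of Theorem 3.1, if $p_R,p_\alpha,p_\beta$ have gap at most $B$, then*
$$\mathrm{TV}(\widehat q,\mathcal A(p_R))\le \frac{C\beta}{\beta-\alpha}\cdot\frac{\sqrt B+B}{\log M}.$$

*Proof sketch.* Theorem 3.1 puts $\nu$ close to $\mathcal A(p_R)$, and the repair cannot increase that distance (Appendix B.2).

## 4 LIMITS OF INFERENCE-TIME RECOVERY

The logarithm in (3) might appear to reflect our choice of learner or the linearity of subtraction. The next theorem shows that it is unavoidable.

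**Theorem 4.1 (No decoder improves on subtraction).** *For every $J\ge2$ and $\alpha\in(0,1)$, there is $c>0$ with the following property. Suppose*
$$B\le\frac{c}{\log(Ms)},\qquad 1\le Q\le\frac{c\,s^{1/4}\sqrt B}{\log M}. \tag{5}$$
*For a suitable $d=O_J(\log(Ms))$, let $x$ be uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. Let the dictionary consist of $y$ and the signed parities of $x$. For every $(s,M)$-learner with slack $cB$ and every decoder with budget $Q$, there are sources $p_R,p_F$ such that*
$$\mathrm{TV}(\mathbb E\widehat q,\mathbb E\mathcal A(p_R))\ge c\,\frac{\sqrt B}{\log M}.$$
*Both sources have all probabilities in $[1/4,3/4]$, and all their mixtures have gap at most $B$.*

*Proof sketch.* The retain source superposes random parities with coefficients at $\Theta(\log M)$ scales. Low loss forces the learner to reproduce the largest coefficients. Limited size forces it to discard most of the smallest.

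Between these extremes, its average response to a coefficient cannot be a low-degree polynomial. A telescoping identity turns this into a lower bound on a combination of $J$th finite differences.

We build each coefficient from $J$ bits, with bit $j$ cancelling from $p_{\beta_j}$. A $J$th difference then measures an interaction that no single agent sees. A multiparty communication inequality shows that a short protocol cannot correlate with many such interactions at once (Appendices B.3 and B.4).

For fixed rational weights $\beta_j$, the hard sources are empirical laws of datasets of size $(Ms)^{O(1)}$.

**What the decoder cannot identify.** Two agents can compute $p_R(\cdot\mid x)$ to high precision with a few bits. What they cannot compute is which part of $p_R$ the retrained network keeps. Perfect auxiliary alignment and perfect ratio estimation do not remove this obstruction.

## 5 RECOVERY WITH ACCESS TO THE WEIGHTS

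A *weight editor* receives the trained network $\mathcal A(p_\alpha)$, the forget source, and $\alpha$, and returns a model. It receives no retain data. The trained network may contain stored nodes that do not feed its output, and these count toward its size.

**Proposition 5.1 (Polynomial overhead for editing).** *Let $y\in\{\pm1\}$, let the dictionary contain $y$, and let $M$ exceed an absolute constant. There are a zero-slack $(s,M)$-learner and a weight editor with error at most $C(1-\alpha)^{-1/2}M^{-1/4}$ on all pairs of sources with probabilities in $[1/4,3/4]$.*

*Proof sketch.* The learner stores a small simulator of its source. The editor subtracts the forget source from the simulator and refits (Appendix B.6).

**Corollary 5.2 (Exponential separation).** *Fix $J$ and $\alpha$. Let $\varepsilon\in(0,1)$, $Q\ge1$, and $s\ge(Q/\varepsilon)^4$. Require error at most $\varepsilon$ for every dictionary and source pair in Proposition 5.1. Weight editing achieves this with $M=O(\varepsilon^{-4})$. Decoding with budget $Q$ requires $Ms\ge\exp(\Omega(\varepsilon^{-2/3}))$.*

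## 6 DISCUSSION AND CONCLUSION

Amplification can identify a retrained network that is far from its data, and subtraction does so at the optimal inference-time rate. At a fixed scaling gap, that rate improves only logarithmically with the size overhead. Access to the weights gives a polynomial rate.

**Scope of the upper bounds.** They use exact optimization and make no claim about running time. In particular, normalizing sums and prefix masses may require enumerating responses. The gap $B$ is measured per sequence and can grow with the horizon. Total variation does not certify behavior on rare prefixes or erasure from parameters.

**Scope of the lower bound.** It is a worst-case statement for fixed $J$ and $\alpha$, and it matches the upper bound only when $B\lesssim1/\log(Ms)$. It covers every auxiliary determined by one source $p_{\beta_j}$, including the ideal auxiliary that CURE aims to realize. It does not cover auxiliaries trained on the retain source alone, or those that exploit the factual weights and forget data jointly. Proposition 5.1 shows that the latter exclusion is necessary.

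The optimal dependence on $\alpha$, and the rate for larger $B$, remain open.

## A RELATION TO EXISTING UNLEARNING AND APPROXIMATION RESULTS

**Inference-time unlearning.** Controlled amplification, the recovery operator, and prefix-ratio tracking come from CURE. Its error bound contains the realization errors of the factual, auxiliary, and retrained networks. Block et al. (2026) analyze classifier-guided recovery of the retain distribution given access to the mixture. Our target is the retrained network, and our bound contains no realization error.

**Unlearning lower bounds.** Cherapanamjeri et al. (2025) bound storage in terms of the eluder dimension. Radić et al. (2026) prove learner-dependent impossibility and memorization bounds. Those results concern information lost in training. In Theorem 4.1, the agents jointly know all the data and the learner is arbitrary. The obstruction is communication at prediction time.

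**Loss minimization and agreement.** The principle that loss minimization yields calibration is due to Błasiok et al. (2023; 2024), and Lemma B.1 is a version of it. Eaton et al. (2026) bound the disagreement of models trained on the *same* distribution by a local learning-curve gap. Selecting a flat scale by pigeonhole, as in that line of work, leads to the rate $\sqrt{B/\log M}$. Theorem 3.1 relates different distributions and reaches $\sqrt B/\log M$ through cancellation across scales.

**Analytic tools.** Nearly linear maps built from logarithmic scales appear in Banach space theory (Kalton & Peck, 1979; Jawerth et al., 1986) and motivated the ladder. Our telescoping of finite differences follows the idea of Marchaud's inequality (1927). The imaginary product used as a bounded test goes back to Salem & Zygmund (1947). Proposition 5.1 combines Maurey's sampling argument with the simulator of Trevisan et al. (2009).

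**Communication complexity.** Lemma B.2 is a multiparty relative of Gap-Hamming and Fourier-growth bounds (Chakrabarti & Regev, 2012; Girish et al., 2023). It combines the cylinder-intersection inequality of Babai et al. (1992) with an analytic argument in the spirit of Razborov (2003).

## B PROOFS

Logarithms are natural unless a base is shown. Symbols introduced within a subsection are local to it.

### B.1 Proof of Theorem 3.1

**Loss and size.** Suppose $G(p)\le B$. Comparing $q_k$ with a best size-$s$ model gives $L_p(q_k)\le L_p^*(s)$. Convexity gives the same bound for their average.

Let $W_k$ be the minimum in (2), defined also for $k=K+1$. Using $q_k$ as a competitor at level $k+1$ gives
$$W_{k+1}\le W_k-\tfrac34\lambda_k\ell(q_k).$$
Since $W_1\le L_p^*(s)+B$ and $W_{K+1}\ge L_p^*(Ms)$,
$$\sum_{k=1}^K\lambda_k\ell(q_k)\le\tfrac83B,\qquad\text{and hence}\qquad \sum_{k=1}^K\ell(q_k)\le4^Ks. \tag{6}$$
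The average therefore needs at most $3\cdot4^Ks$ nodes, which is at most $Ms$ when $C_0\ge3$.

**Lemma B.1 (Calibration of a penalized fit).** *Let $|g|\le4$ be computed with $m$ nodes, and let $t=2^{-a}$ for an integer $a\ge3$. If $|q_k|+m+a+7\le Ms$, then*
$$|(p-q_k)(g)|\le t\,p(g^2)+\lambda_k(m+a+7)/t.$$

*Proof.* Normalize $q_k(1\pm tg)$ at each context to obtain models $q^\pm$. Each uses at most $m+a+7$ additional nodes. Optimality gives
$$L_p(q_k)-L_p(q^\pm)\le\lambda_k(m+a+7).$$
Apply $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$, to the factor $1\pm tg$. Apply $\log(1+u)\le u$ to the normalizer. This gives
$$L_p(q_k)-L_p(q^\pm)\ge\pm t(p-q_k)(g)-t^2p(g^2).$$
Combining the two inequalities proves the lemma. ∎

**Defects.** Let $q_k^i$ be the fits to $p^i$, and set
$$n_j=\sum_{i=1}^3\sum_{k\le j}\ell(q_k^i),\qquad b_j=\lambda_jn_j.$$
By (6) and the geometric decay of $\lambda_j$,
$$3js\le n_j\le3\cdot4^Ks,\qquad \sum_{j=1}^Kb_j\le11B. \tag{7}$$

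Choose a multiple $\widetilde w\in[0,1]$ of $2^{-2s}$ within $2^{-2s}$ of $w$. Let $\tau$ be the largest power of two not exceeding $\min\{\sqrt B,1\}$. Both constants can be computed with $O(s)$ nodes. Put $(c_1,c_2,c_3)=(\widetilde w-1,-\widetilde w,1)$ and
$$e_k=\sum_ic_iq_k^i,\qquad m_k=\sum_iq_k^i,\qquad m_0=m_1,\qquad P=\sum_ip^i.$$
The mixture identity gives $\|\sum_ic_ip^i\|_1\le2^{1-2s}$.

**A potential identity.** At each $(x,y)$, define the vectors in $\mathbb R^2$
$$V_k=\Big(\sum_{1\le l\le k}e_l,\ \tau m_k\Big),\qquad u_k=\frac{V_k}{|V_k|},\qquad d_k=u_k-u_{k-1}=(d_k',d_k'').$$
They are well defined because $m_k>0$, and $u_0=(0,1)$. Since the $u_k$ are unit vectors,
$$\langle u_k,V_k-V_{k-1}\rangle=|V_k|-|V_{k-1}|+\tfrac12|V_{k-1}||d_k|^2.$$
Sum over $k$ and substitute $u_k=u_0+\sum_{j\le k}d_j$ to get
$$|V_K|+\tfrac12\sum_j|V_{j-1}||d_j|^2=\tau m_K+\sum_j\langle d_j,V_K-V_{j-1}\rangle.$$
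Now sum over $y$, average over $x$, and use $|V_{j-1}|\ge\tau m_{j-1}$:
$$\Big\|\sum_ke_k\Big\|_1+\frac\tau2\sum_jm_{j-1}(|d_j|^2)\le3\tau+\sum_j\Big[\sum_{k\ge j}e_k(d_j')+\tau(m_K-m_{j-1})(d_j'')\Big]. \tag{8}$$

**Applying calibration.** The tests $d_j'$, $d_j''$, and $|d_j|^2$ are bounded by $4$ in absolute value and need $O(n_j)$ nodes. Put $t=\tau/16$ and $v_j=P(|d_j|^2)$.

Since $K\le s$, every step size below is $2^{-a}$ with $a=O(s)$. Thus $m+a+7\le C_1n_j$ in each application of Lemma B.1, where $C_1$ is absolute and independent of $C_0$. By (6) and (7), taking $C_0\ge3+3C_1$ ensures the lemma's size condition.

For $k\ge j$, apply the lemma to each source with step $t2^{j-k}$. Because $\lambda_k=4^{j-k}\lambda_j$,
$$|e_k(d_j')|\le2^{j-k}\big(tv_j+3C_1b_j/t\big)+2^{2-2s}.$$
For $k\in\{j-1,K\}$, the fits making up $m_k$ have penalty coefficient at most $4\lambda_j$. With step $t$, the lemma gives
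$$|(m_k-P)(d_j'')|\le tv_j+12C_1b_j/t.$$
Using $|d_j|^4\le4|d_j|^2$, it also gives
$$m_{j-1}(|d_j|^2)\ge v_j/2-12C_1b_j/t.$$

Insert these three bounds into (8). The coefficient of $v_j$ is $\tau/4$ on the left and at most $4t=\tau/4$ on the right, so these terms can be dropped. By (7) and $K2^{-s}\le\min\{B,1\}$,
$$\Big\|\sum_ke_k\Big\|_1\le3\tau+\frac{36C_1}{t}\sum_jb_j+4K^22^{-2s}=O(\sqrt B+B).$$
Replacing $\widetilde w$ by $w$ changes the left side by at most $2K2^{-2s}\le2B$. Dividing by $K=\Omega(\log M)$ proves (3). ∎

### B.2 Proof of Corollary 3.2

Write $q_R=\mathcal A(p_R)$. We have $p_\alpha=(1-\alpha/\beta)p_R+(\alpha/\beta)p_\beta$, and
$$\nu-q_R=\frac{\beta}{\beta-\alpha}\Big[q_D-\Big(1-\frac\alpha\beta\Big)q_R-\frac\alpha\beta q_A\Big].$$
Theorem 3.1 bounds the bracket.

Fix $x$. The empty prefix has $\nu$-mass one. At every prefix reached by (4), $\nu(h)>0$ and the denominator is at least $\nu(h)$. Induction on length gives $\widehat q(h)\le\nu(h)_+$. Therefore
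$$\sum_y(\widehat q-q_R)_+\le\sum_y(\nu-q_R)_+=\tfrac12\sum_y|\nu-q_R|.$$
Averaging over $x$ finishes the proof. ∎

### B.3 Short Protocols and High-Order Interactions

Let $\omega$ be a uniform $n\times J$ binary matrix. Write $|\omega_i|$ for the sum of row $i$, and let $\chi_i=(-1)^{|\omega_i|}$. In a *number-on-the-forehead protocol*, agent $j$ sees every column except column $j$.

For a deterministic protocol, the inputs producing a given transcript form a *cylinder intersection*. This is a set $Z$ whose indicator is a product of $J$ Boolean functions, the $j$th of which ignores column $j$. We use the standard inequality
$$|\mathbb E[\mathbf 1_ZF]|^{2^J}\le\mathbb E_{\omega^0,\omega^1}\prod_{v\in\{0,1\}^J}\mathrm{conj}^{|v|}F(\omega^v), \tag{9}$$
valid for every complex function $F$. Here $\omega^0,\omega^1$ are independent copies of $\omega$, the matrix $\omega^v$ takes column $j$ from $\omega^{v_j}$, and $\mathrm{conj}$ is complex conjugation (Babai et al., 1992; Chung & Tetali, 1993; see Podolskii & Sherstov, 2017, Fact A.1).

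**Lemma B.2.** *Let $o(\omega)\in[-1,1]$ be the output of a deterministic number-on-the-forehead protocol using at most $Q\ge1$ bits. For every $\vartheta\in\mathbb R^n$,*
$$\Big|\mathbb E\Big[o\cdot\operatorname{Im}\prod_i(1+\mathrm i\vartheta_i\chi_i)\Big]\Big|\le12\cdot2^JQ\,\|\vartheta\|_4\prod_i(1+\vartheta_i^2)^{1/2}.$$

*Proof.* Assume $\vartheta\ne0$. Define
$$F_t=\prod_i(1+t\vartheta_i\chi_i),\qquad P(t)=\mathbb E[oF_t],\qquad \rho=\frac1{2^J\|\vartheta\|_4}.$$
The polynomial $P$ has real coefficients, and we must bound $\operatorname{Im}P(\mathrm i)$. For real $|t|\le\rho$, $F_t$ is a probability density, so $|P(t)|\le1$.

For complex $|t|\le\rho$, apply (9) to $F_t$. The right side factors over rows. Expand the factor for row $i$ over subsets $U\subseteq\{0,1\}^J$. The term for $U$ has zero expectation unless $U$ meets each half-cube $\{v:v_j=b\}$ in an even number of points.

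This condition excludes odd $|U|$. It also excludes $|U|=2$, because two distinct vertices differ in some coordinate. Since $2^J|t\vartheta_i|\le1$, the row factor has modulus at most
$$1+\sum_{l\ge4}\frac{(2^J|t\vartheta_i|)^l}{l!}\le1+(2^J|t\vartheta_i|)^4.$$
The product over rows is at most $e$. Hence $|\mathbb E[\mathbf 1_ZF_t]|\le2$ for each of the at most $2^Q$ transcripts, and $|P(t)|\le2^{Q+1}$.

On the upper unit half-disc, $\frac2\pi\arg\frac{1+u}{1-u}$ is harmonic, with boundary values $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arcsin|u|\le2|u|$. The maximum principle for the subharmonic function $\log|P|$, together with conjugate symmetry, gives
$$\log_2|P(t)|\le2(Q+1)|t|/\rho\qquad(|t|\le\rho).$$
Thus $|P|\le2$ on the disc of radius $R=\rho/(4Q)$.

If $R\ge1$, Schwarz's lemma gives
$$|\operatorname{Im}P(\mathrm i)|\le|P(\mathrm i)-P(0)|\le3/R=12\cdot2^JQ\|\vartheta\|_4.$$
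If $R<1$, the claim follows from $|P(\mathrm i)|\le\prod_i(1+\vartheta_i^2)^{1/2}$. ∎

### B.4 Proof of Theorem 4.1

Identify a binary conditional law with its mean $f(x)=\sum_yy\,p(y\mid x)$. Inner products and $\|\cdot\|_2$ refer to uniform $x$. Write $[J]=\{1,\dots,J\}$.

We choose, in order, a small $\delta\in(0,1)$, a large integer $K_0$ with $2^{K_0}>J$, and a small $\gamma_0\in(0,1)$. All three depend only on $J$. The constant $c=c(J,\alpha)$ is chosen last. Constants denoted by $C$ depend only on $J$ and not on these choices.

**Step 1: Parameters.** Set
$$K=\lceil\log_2M\rceil+K_0,\qquad n_0=\Big\lfloor\frac{s}{12J}\Big\rfloor,\qquad n_k=4^k\Big\lfloor\frac{\delta n_0}{K}\Big\rfloor\quad(1\le k\le K),$$
$$n=J\sum_{k=0}^Kn_k,\qquad d=\lceil6\log_2(nMs)\rceil=O_J(\log(Ms)).$$
Condition (5) makes $s$ as large as needed when $c$ is small. Let $h_0$ be the largest power of two such that
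$$\sigma:=h_0\sqrt{n_0}\le\frac{\alpha\sqrt B}{4J^{3/2}}.$$
Put $h_k=2^{-k}h_0$ and $\gamma=\gamma_0\sigma/K$. For some $c_1=c_1(J,\alpha)>0$ independent of $c$, condition (5) gives
$$\gamma\ge c_1\frac{\sqrt B}{\log M}\ge\frac{c_1}{c}\,Q\,s^{-1/4}. \tag{10}$$
For small $c$, it follows that $\sigma\ge s^{-1/4}$, $K\le s^{1/4}$, and
$$\frac{\delta\sigma^2}{2K}\le n_kh_k^2\le\frac{\delta\sigma^2}{K}\qquad(1\le k\le K). \tag{11}$$

**Step 2: A telescoping identity.** By polynomial interpolation, there are $\xi_1,\dots,\xi_J$ such that
$$\Lambda_h\psi:=h^{-1}\sum_{r\in[J]}\xi_r\psi(rh)$$
equals $\psi'(0)$ for every polynomial $\psi$ of degree less than $J$. In particular, $\sum_rr\xi_r=1$.

The functional $\Lambda_2-\Lambda_1$ is supported on $\{1,\dots,2J\}$ and annihilates these polynomials. Such functionals form a space of dimension $J$. The $J$th forward differences based at $1,\dots,J$ lie in this space and are linearly independent, so they form a basis.

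After rescaling, there are therefore $\zeta_1,\dots,\zeta_J$, depending only on $J$, such that for **every** function $\psi$,
$$\Lambda_{2h}\psi-\Lambda_h\psi=\frac1h\sum_{r\in[J]}\zeta_r\,\mathbb E_{\omega\sim\{0,1\}^J}\big[(-1)^{|\omega|}\psi(h(r+|\omega|))\big]. \tag{12}$$

**Step 3: Random sources.** Draw $n$ independent items. Item $i$ has three independent parts:

- a type $(k_i,r_i)\in\{0,\dots,K\}\times[J]$, equal to $(k,r)$ with probability $n_k/n$;
- a uniform row $\omega_i\in\{0,1\}^J$, with $\chi_i=(-1)^{|\omega_i|}$;
- a uniform signed parity $\phi_i$.

For each fixed $x$, the values $\phi_i(x)$ are independent uniform signs. If $k_i=0$, put $z_i=r_ih_0$ and $\theta_i=0$. Otherwise put
$$z_i=h_{k_i}(r_i+|\omega_i|),\qquad \theta_i=\frac{\zeta_{r_i}}{n_{k_i}h_{k_i}}.$$
Define
$$f_R=\sum_iz_i\phi_i,\qquad f_0=\sum_{i:k_i=0}z_i\phi_i,\qquad f_F=-\sum_{i:k_i\ge1}h_{k_i}\Big(\sum_j\frac{1-\beta_j}{\beta_j}\omega_{ij}\Big)\phi_i.$$
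Agent $j$'s mean function $(1-\beta_j)f_R+\beta_jf_F$ does not depend on column $j$ of $\omega$. The coefficient of item $i$ in $f_F$ has magnitude at most $z_i/\alpha$.

From (11) and $z_i\le2Jh_{k_i}$,
$$\mathbb E\sum_iz_i^2\le8J^3\sigma^2\le\frac{\alpha^2B}2,\qquad \mathbb E\sum_{i:k_i\ge1}z_i^2\le4J^3\delta\sigma^2,\qquad z_i^2\le\frac{C\alpha^2B}{s}. \tag{13}$$
For small $\gamma_0$, we also have
$$\mathbb E\sum_i(\gamma\theta_i)^2\le\frac{C\gamma_0^2}{\delta}\le\frac12,\qquad(\gamma\theta_i)^2\le\frac{C\gamma_0^2}{\delta^2s}\le\frac1s. \tag{14}$$

**Step 4: The sources are usually admissible.** Let $\mathcal G$ be the event that all of the following hold:

1. The $\phi_i$ are distinct up to sign, and hence orthonormal.
2. At most $2Jn_0$ items have $k_i=0$; also $\sum_iz_i^2\le\alpha^2B$ and $\sum_i(\gamma\theta_i)^2\le1$.
3. The functions $f_R,f_F,f_0$ are bounded by $1/2$ in absolute value.
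4. For every model of size at most $Ms$, its mean $g$ satisfies $|\langle g,\phi_i\rangle|>1/n$ for at most $6Ms$ indices $i$.

We claim that $\Pr(\mathcal G^c)\le C/s$.

Property 1 fails with probability at most $n^22^{-d}\le1/s$.

For property 2, the variance of a sum of independent nonnegative terms is at most its mean times the largest possible term. Chebyshev's inequality, (13), and (14) then give failure probability at most $C/s$.

For property 3, condition on coefficients satisfying property 2. Hoeffding's inequality and a union bound give failure probability at most $6\cdot2^de^{-1/(8B)}$. By (5), this is at most $1/s$ for small $c$.

For property 4, each node of a network has at most $2^{d+3}$ descriptions, so there are at most $2^{2dMs}$ models of size at most $Ms$. For a fixed model, Parseval's identity shows that at most $n^2$ parities have correlation above $1/n$ in absolute value. The probability that at least $6Ms$ items hit these parities is at most $(n^32^{-d})^{6Ms}\le2^{-3dMs}$. A union bound completes the claim.

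On $\mathcal G$, the means $f_R,f_F$ define sources with probabilities in $[1/4,3/4]$. Every mixture has a mean $f$ with $\|f\|_2^2\le B$. Its gap is at most its KL divergence from the uniform model, which is at most $\|f\|_2^2$.

On $\mathcal G$, the model $(1+yf_0)/2$ also has size at most $s$. Each of its items costs three nodes, and the constants cost $O(J+\log s)$ nodes because $h_0\ge1/s$.

**Step 5: The learner must change its response across scales.** Let $g$ be the mean of $\mathcal A(p_R)$ when $\|f_R\|_\infty\le1$, and let $g=0$ otherwise. Then $|g|\le1$, and $g$ depends only on the learner's seed and $(z_i,\phi_i)_{i\le n}$. From now on, $\mathbb E$ averages over the items, the seeds, and $x$.

For binary laws with means $a$ and $b$,
$$\frac{(a-b)^2}{2}\le D_{\rm KL}(a\|b)\le\frac{(a-b)^2}{1-b^2}.$$
On $\mathcal G$, comparison with the size-$s$ model of mean $f_0$ therefore gives
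$$\mathbb E_{\rm seed}\|g-f_R\|_2^2\le\tfrac83\|f_R-f_0\|_2^2+2cB.$$
Also $\mathbb Ef_R^4\le3\,\mathbb E(\sum_iz_i^2)^2\le C$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C/\sqrt s$ to $\mathbb E(g-f_R)^2$. For small $c$, (10) and (13) now imply
$$\mathbb E(g-f_R)^2\le C\delta\sigma^2,\qquad \mathbb Eg^2\le C\sigma^2. \tag{15}$$

Define $w(z)=\mathbb E[\theta_i\chi_i\mid z_i=z]$ and $N(z)=n\Pr(z_i=z)$. Summing (12) over $h=h_1,\dots,h_K$ gives
$$\sum_zN(z)w(z)\psi(z)=\Lambda_{h_0}\psi-\Lambda_{h_K}\psi\qquad\text{for every }\psi.$$
The sets $h_0[J]$ and $h_K[J]$ are disjoint because $2^K>J$. Consequently $w$ vanishes outside these two sets, and
$$w(rh_0)=\frac{\xi_r}{h_0N(rh_0)},\qquad w(rh_K)=-\frac{\xi_r}{h_KN(rh_K)}.$$
By construction, $N(rh_0)\ge n_0$ and $N(rh_K)\ge2^{-J}n_K$.

Split $W=\sum_iw(z_i)\phi_i$ into $W_0+W_K$ according to these two sets. The independence of the signs $\phi_i(x)$ gives
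$$\mathbb E[f_RW_0]=\sum_rr\xi_r=1,\qquad \mathbb EW_0^2\le\frac C{\sigma^2},\qquad \mathbb EW_K^2\le\frac{CK}{\delta\sigma^2}. \tag{16}$$
By (15) and (16), for small $\delta$,
$$\mathbb E[gW_0]\ge1-C\sqrt\delta\ge3/4.$$

Each coefficient of $W_K$ has magnitude at most $w_*=CK2^{-K}/(\delta\sigma\sqrt s)$. On $\mathcal G$, properties 1 and 4 and Bessel's inequality give
$$|\langle g,W_K\rangle|\le w_*\big(\sqrt{6Ms}\,\|g\|_2+1\big).$$
By (15) and $\sigma\sqrt s\ge1$, the expectation of the right side is at most
$$CK2^{-K}\sqrt M/\delta\le CK2^{-K/2}/\delta.$$
This is at most $1/8$ for large $K_0$.

The event $\mathcal G^c$ contributes at most $(\Pr(\mathcal G^c)\,\mathbb EW_K^2)^{1/2}$. By (10) and (16), this is at most $1/8$ for small $c$. We conclude that
$$\mathbb E[gW]\ge1/2. \tag{17}$$

**Step 6: A test that correlates with retraining.** Let
$$T=\operatorname{Im}\prod_i\big(1+\mathrm i\gamma\theta_i\chi_i\phi_i(x)\big).$$
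On $\mathcal G$, $|T|\le e^{1/2}<2$. Independence and (14) also give
$$\mathbb ET^2\le\mathbb E\prod_i(1+\gamma^2\theta_i^2)\le e^{1/2}. \tag{18}$$

Condition on $x$, the learner's seed, and all pairs $(z_i,\phi_i)$. This fixes $g(x)$ and leaves the items independent. The conditional expectation of $T$ is therefore
$$\operatorname{Im}\prod_i\big(1+\mathrm i\gamma w(z_i)\phi_i(x)\big)=\gamma W+R,$$
where $R$ collects the terms of odd degree at least three.

By (16), $v:=\gamma^2\mathbb EW^2\le C\gamma_0^2/(\delta K)\le1$ for small $\gamma_0$. Distinct products of the signs $\phi_i(x)$ are orthogonal, so
$$\mathbb ER^2\le\sum_{l\ge3}\binom nl(v/n)^l\le v^3.$$
By (15), $|\mathbb E[gR]|\le C\sigma v^{3/2}$, which is at most $\gamma/4$ for small $\gamma_0$. Together with (17), this yields
$$\mathbb E[gT]\ge\gamma/4. \tag{19}$$

**Step 7: The decoder cannot correlate with the test.** Let $o(x)$ be the mean of the decoder's output. An agent whose mean function leaves $[-1,1]$ acts as if its source were uniform. This defines the protocol for every draw and does not alter it on $\mathcal G$.

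Condition on $x$, the shared seed, and all $(k_i,r_i,\phi_i)$. By Step 3, the decoder is then a number-on-the-forehead protocol in $\omega$. Apply Lemma B.2 with $\vartheta_i=\gamma\theta_i\phi_i(x)$.

By (14), $\mathbb E\|\vartheta\|_4^4\le1/s$. Cauchy–Schwarz, (18), and (10) give, for small $c$,
$$|\mathbb E[oT]|\le CQs^{-1/4}\le\gamma/16.$$
Similarly,
$$\mathbb E\big[|g-o||T|\mathbf 1_{\mathcal G^c}\big]\le C/\sqrt s\le\gamma/16.$$
Combining these bounds with (19),
$$\mathbb E[(g-o)T\mathbf 1_{\mathcal G}]\ge\gamma/8.$$

Neither $T$ nor $\mathcal G$ depends on the seeds, so we may average over seeds first. Since $|T|<2$ on $\mathcal G$, some draw in $\mathcal G$ satisfies
$$\mathbb E_x\big|\mathbb E_{\rm seed}\,g-\mathbb E_{\rm seed}\,o\big|\ge\gamma/16.$$
Its total variation error is at least $\gamma/32$. By (10), this is at least $c\sqrt B/\log M$ once $c\le c_1/32$. ∎

### B.5 Proof of Theorem 2.1

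Theorem 4.1 gives the lower bound.

For small $c$, the hypotheses imply that $s$ is large, $B\le1$, and $\sqrt B/\log M\ge s^{-1/4}$. Hence $s\ge\log_2(M/B)$, and Corollary 3.2 applies with $\beta=\beta_2$.

Agents 1 and 2 run the ladder learner on their sources. Each broadcasts its predicted probability of $y=1$ using $\lfloor Q/2\rfloor$ bits, with error at most $2/s$. For a binary response, rule (4) clips a fixed linear combination of these two probabilities to $[0,1]$. Rounding therefore adds $O(1/s)=O(\sqrt B/\log M)$ to the error. ∎

### B.6 Proofs of Proposition 5.1 and Corollary 5.2

**A stable fit.** Let $\mathcal H$ consist of the functions $\operatorname{artanh}(\operatorname{clip}(g,-\frac12,\frac12))$, where $g$ is the mean of a model of size at most $s$. Each needs $O(s)$ nodes and is bounded by $1$.

Under a source of mean $f$, the model of mean $\tanh v$ has loss
$$\Phi_f(v)=\mathbb E_\mu[\log(2\cosh v)-fv].$$
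We use this formula for arbitrary real functions $f$. On $\operatorname{conv}\mathcal H$, the functional $\Phi_f$ is $\frac34$-strongly convex and $1$-smooth in $L_2(\mu)$.

Let $m=\lfloor M/C'\rfloor$ for a large absolute constant $C'$. Let $v_*(f)$ minimize $\Phi_f$ over $\operatorname{conv}\mathcal H$. Let $v_m(f)$ minimize it over averages of $m$ elements of $\mathcal H$, with repetition allowed.

Sampling $m$ elements from a convex representation of $v_*(f)$ increases the expected loss by at most $1/(2m)$. Strong convexity then gives
$$\|v_m(f)-v_*(f)\|_2^2\le\frac4{3m}. \tag{20}$$

**A stored simulator.** Suppose $|f|\le1/2$, and start from $\widetilde f=0$. While some $v\in\mathcal H$ has $|\langle f-\widetilde f,v\rangle|>m^{-1/2}$, add $\pm m^{-1/2}v$ to $\widetilde f$, with the sign of that inner product. Each step reduces $\|f-\widetilde f\|_2^2$ by at least $1/m$, so there are at most $m$ steps.

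The learner outputs the model of mean $\tanh v_m(f)$ and stores $\widetilde f$. This uses $O(ms)\le Ms$ nodes. Clipping cannot increase the loss when $|f|\le1/2$, so the slack is zero. For all other sources, the learner returns a best size-$s$ model.

**Editing.** The editor reads the factual simulator $\widetilde f$ and forms
$$\widehat f=\frac{\widetilde f-\alpha f_F}{1-\alpha}.$$
It outputs the model of mean $\tanh v_m(\widehat f)$.

Every $v\in\operatorname{conv}\mathcal H$ satisfies $|\langle\widehat f-f_R,v\rangle|\le m^{-1/2}/(1-\alpha)$. Adding the first-order optimality conditions for $v_*(\widehat f)$ and $v_*(f_R)$ gives
$$\tfrac34\|v_*(\widehat f)-v_*(f_R)\|_2^2\le\langle\widehat f-f_R,\ v_*(\widehat f)-v_*(f_R)\rangle\le\frac{2}{(1-\alpha)\sqrt m}.$$
Combining this with (20) and the $1$-Lipschitz property of $\tanh$ proves Proposition 5.1. ∎

**Separation.** The editing claim in Corollary 5.2 follows from Proposition 5.1.

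For decoding, let $c$ be the constant in Theorem 4.1, and set $B=c/\log(Ms)$. Suppose $\log(Ms)<c\,\varepsilon^{-2/3}$. Then
$$\frac{c\sqrt B}{\log M}\ge\Big(\frac{c}{\log(Ms)}\Big)^{3/2}>\varepsilon.$$
Since $Q\le\varepsilon s^{1/4}$, condition (5) holds. Theorem 4.1 then gives an instance with error greater than $\varepsilon$. Hence error at most $\varepsilon$ requires $Ms\ge\exp(c\,\varepsilon^{-2/3})$. ∎
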